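# How Much Repulsion Is Needed to Count Clusters of Distributions? A Sharp Condition for Uniform Wavelet Base Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly the atoms of a Bayesian mixture of distributions must repel each other for the posterior to recover the number of clusters. Each of $N$ units contributes a fixed number $m$ of draws from a density on $[0,1]^d$, and the likelihood is correctly specified. The atoms follow a distributional determinantal point process whose base measure is a uniform wavelet prior on a Hölder ball of smoothness $\alpha d$. The process is reweighted by a finite, nonnegative, nonincreasing pair potential $U$ of the sliced Wasserstein distance. For $m\ge4$ and $\alpha\ne1/2$, we prove that the number of clusters is consistent at every mixture of at most $m/2$ densities interior to the ball if and only if $\alpha>1/2$ and $r^{2/\alpha}U(r)\to\infty$ as $r\to0$. Thus determinantal repulsion alone is too weak in this model, the potential $r^{-4}$ suffices for every $\alpha>1/2$, and no potential suffices for $\alpha<1/2$. For $U(r)=br^{-s}$ with $b>0$, $0<s<2/\alpha$, and sufficiently smooth true components, the effective number of components has exact order $N^{(4-2\alpha s)/(16\alpha+12+s)}$.

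## 1 Introduction

We give a necessary and sufficient condition for clustering consistency in a repulsive mixture model with distribution-valued atoms. Our starting point is the distributional determinantal point process (dDPP) of Nguyen et al. (2026), who use it to cluster donors by their distributions of cells. Their consistency theorem concerns mixing weights on a fixed finite set of candidate atoms. They name the finite base measure and the use of a generalized likelihood as limitations, and leave clustering consistency open. We study their prior with an infinite-dimensional base measure and with the sampling likelihood of the cells, as in nested models (Rodríguez et al., 2008).

Repulsive priors were introduced to suppress redundant components (Petralia et al., 2012; Xu et al., 2016; Fúquene et al., 2019; Xie and Xu, 2020; Beraha et al., 2025). Song et al. (2025) prove that a determinantal prior recovers the order of a finite Gaussian mixture. For regular parametric components, however, consistency does not require repulsion. Independent atoms and a prior on their number already achieve it (Nobile, 1994; Guha et al., 2021; Miller, 2023). The familiar failures come from priors with infinitely many atoms (Miller and Harrison, 2014; Ascolani, 2026) or from misspecified components (Cai et al., 2021).

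For grouped observations, Vandermeulen and Scott (2019) show that $2k$ draws per unit determine a mixture of $k$ arbitrary distributions among all finite mixtures. Wei and Nguyen (2022) obtain contraction rates for parametric components. Bhattacharyya and Sang (2026) prove consistency of a generalized posterior for spatial partitions of complex objects. These results do not say whether a mixture with nonparametric atoms counts its clusters correctly, or what repulsion contributes.

In our model, repulsion decides the question. Take a uniform wavelet base measure of smoothness $\alpha d$ and a fixed number $m\ge4$ of draws per unit. If $\alpha>1/2$, consistency at all interior mixtures of at most $m/2$ components holds exactly when the pair potential grows faster than $r^{-2/\alpha}$. If $\alpha<1/2$, it fails for every potential. The positive half is the harder one, because it compares infinite-dimensional marginal likelihoods to within a constant factor, over all numbers of extra atoms.

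Several ingredients are borrowed. Interpolating polynomials are a standard tool for comparing mixing measures (Wu and Yang, 2020). Shifting the prior along a least favorable direction comes from semiparametric Bernstein–von Mises theory (Castillo, 2012). The lower bounds use prior mass comparisons as in Castillo (2008), the effect of rescaling a prior (van der Vaart and van Zanten, 2007), and the chain rule for predictive risk (Barron, 1987).

Sections 2 and 3 define the model. Section 4 states the results, Section 5 applies them to specific priors, and Section 6 discusses their limits. The proofs are in the Supplementary Materials.

Throughout, $\|\cdot\|$ is the Lebesgue $L^2$ norm on a power of $[0,1]^d$. For functions of two arguments it is also the Hilbert–Schmidt norm. Positive constants $c,C$ may change between occurrences and never depend on $N$. We write $a_N\asymp b_N$ if $c\le a_N/b_N\le C$.

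## 2 Sliced Wasserstein Kernel and Base Measure

The sliced Wasserstein (SW) distance and kernel are
$$
\mathrm{SW}^2(\theta,\theta')=\mathbb E_v\big[\mathrm W_2^2(P_v\sharp\theta,P_v\sharp\theta')\big],\qquad L(\theta,\theta')=e^{-\gamma\,\mathrm{SW}^2(\theta,\theta')},
$$
where $v$ is uniform on $\mathbb S^{d-1}$, $P_v(x)=v^\top x$ and $\gamma>0$. The metric SW embeds isometrically in a Hilbert space (Kolouri et al., 2016), so $L$ is strictly positive definite.

Let $1,\varphi_1,\varphi_2,\dots$ be the periodized tensor Meyer wavelet basis of $L^2([0,1]^d)$, ordered by resolution. Fix $\alpha>0$ and put
$$
g[l]=\langle g,\varphi_l\rangle,\qquad \|g\|_*=\Big|\int g\Big|+\sup_l l^{1/2+\alpha}|g[l]| .
$$
This is an equivalent norm on the periodic Hölder–Zygmund space of order $\alpha d$. We use the following standard facts (Giné and Nickl, 2016, Ch. 4; Runst and Sickel, 1996, Chs. 4–5).

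- We have $\|g\|_\infty\le C\|g\|_*$ and $\|\sum_{l>n}g[l]\varphi_l\|_\infty\le Cn^{-\alpha}\|g\|_*$. Each $\varphi_l$ is $Cl^{3/2}$-Lipschitz.
- The unit ball of $\|\cdot\|_*$ has sup-norm $\delta$-entropy at most $C\delta^{-1/\alpha}$.
- Products preserve boundedness in $\|\cdot\|_*$. So do reciprocals of functions bounded away from zero.

With $\lambda_l=\tau l^{-1/2-\alpha}$, the space of atoms is
$$
\Theta=\Big\{\theta=1+\sum_l\theta[l]\varphi_l:\ |\theta[l]|\le\lambda_l\Big\},
$$
where $\tau>0$ is small enough that $1/2\le\theta\le3/2$ for all $\theta\in\Theta$. Under the base measure $P_0$, the coefficients are independent and uniform on $[-\lambda_l,\lambda_l]$. This is a uniform wavelet prior of the type studied by Giné and Nickl (2011), placed directly on densities.

## 3 Repulsive Mixtures of Distributions

**Definition 1 (dDPP with a pair potential).** Let $U:(0,\infty)\to[0,\infty)$ be nonincreasing. For atoms $\theta_1,\dots,\theta_K$ put
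$$
\Delta=\det\big(L(\theta_h,\theta_{h'})\big)_{h,h'\le K},\qquad \mathcal E=\sum_{h<h'}U\big(\mathrm{SW}(\theta_h,\theta_{h'})\big).
$$
The process has Jánossy density proportional to $\Delta e^{-\mathcal E}$ with respect to $P_0^{\otimes K}$, for $K\ge1$.

It is well defined because $0\le\Delta e^{-\mathcal E}\le1$. For $U=0$ it is the dDPP conditioned to be nonempty. Given the atoms, we draw $w\sim\mathrm{Dirichlet}(a,\dots,a)$, with $a>0$, and set $G=\sum_hw_h\delta_{\theta_h}$. Unit $i$ chooses an atom from $G$ and supplies $m$ independent draws $X_i=(x_{i1},\dots,x_{im})$ from it. Hence $X_i$ has density
$$
f_G=\int\theta^{\otimes m}\,\mathrm dG(\theta).
$$
Let $\Pi_N$ be the posterior given $X_1,\dots,X_N$. The number of clusters $K_N$ is the number of atoms chosen by at least one unit. The effective number of components is $K_{\rm eff}=1/\sum_hw_h^2$.

**Definition 2 (Regular truth).** A measure $G_0=\sum_{j\le k_0}\pi_j\delta_{\nu_j}$ with positive weights and distinct atoms in $\Theta$ is *regular* if $2k_0\le m$ and $\sup_{j,l}|\nu_j[l]|/\lambda_l<1$.

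The first condition is the identifiability bound of Vandermeulen and Scott (2019). The second puts the components in the interior of the Hölder ball. The data are i.i.d. from $f_0=f_{G_0}$, with $m$ fixed and $N\to\infty$. A statement holds *a posteriori* if its posterior probability tends to one in probability.

## 4 Clustering Consistency

### 4.1 A Necessary and Sufficient Condition

**Theorem 1 (Characterization).** *Let $m\ge4$ and $\alpha\ne1/2$. Then $K_N=k_0$ a posteriori under every regular $G_0$ if and only if*
$$
\alpha>1/2\quad\text{and}\quad\lim_{r\to0}r^{2/\alpha}U(r)=\infty. \tag{1}
$$

Theorem 1 follows directly from the next three results, which are proved in Sections A.2–A.4.

**Theorem 2 (Strong repulsion).** *Assume (1) and let $G_0$ be regular. Then*
$$
\Pi_N(K\ne k_0)+\Pi_N(K_N\ne k_0)=O_P(N^{-a/2}).
$$
*For every $B_N\to\infty$, a posteriori the atoms can be labeled so that $|w_j-\pi_j|+\|\theta_j-\nu_j\|\le B_NN^{-\alpha/(1+2\alpha)}$ for all $j$.*

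**Theorem 3 (Weak repulsion).** *Let $m\ge4$ and $\liminf_{r\to0}r^{2/\alpha}U(r)<\infty$. For every integer $n$ there is a regular $G_0$ with two infinitely differentiable components under which $K_N>n$ a posteriori along a subsequence of sample sizes.*

**Theorem 4 (Rough base measures).** *Let $\alpha<1/2$ and $m\ge2$, and suppose that every unit has the uniform density. For every $U$ there is $c>0$ such that*
$$
\limsup_{N\to\infty}\ \mathbb P\big\{\Pi_N(K_N=1)\le e^{-N^{c}}\big\}>0 .
$$

The exponent in (1) has a heuristic explanation. Put $\sigma=1/(1+2\alpha)$. Fitting a component with one draw from $P_0$ costs about $N^\sigma$ in log marginal likelihood. The average of $k$ draws has coefficients smaller by $\sqrt k$, and fits a smooth component at cost $(N/k)^\sigma$. Splitting a component can therefore gain a multiple of $N^\sigma$. Placing the pieces at distance $r$ costs $Nr^4+U(r)$, and
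$$
\min_r\,(Nr^4+r^{-2/\alpha})\asymp N^\sigma .
$$
An atom of small weight $p$ at a fixed distance gains about $pN^\sigma$ and costs $Np^2$. When $\alpha<1/2$ the net gain can be a power of $N$, which no potential offsets.

### 4.2 Rates Below the Threshold

The scatter of the atoms around the true components is measured by
$$
\mathsf S(G)=\int\min_j\mathrm{SW}^2(\theta,\nu_j)\,\mathrm dG(\theta).
$$

**Theorem 5 (Exact orders).** *Let $U(r)=br^{-s}$ with $b>0$ and $0<s<2/\alpha$. Let $G_0$ be regular, with $\nu_j[l]=O(l^{-1-\alpha})$ for each $j$. Put*
$$
\kappa=\frac{4-2\alpha s}{16\alpha+12+s},\qquad r_N=N^{-\frac{1+4\alpha}{16\alpha+12+s}} .
$$
*Then, a posteriori,*
$$
cN^\kappa\le K_{\rm eff}\le CN^\kappa,\qquad K_N\ge cN^\kappa,\qquad cr_N^2\le\mathsf S(G)\le Cr_N^2 .
$$

Section A.5 contains the proof. The coefficient condition asks for $d/2$ more derivatives than the base measure has. Since $K_{\rm eff}\to\infty$, the largest weight tends to zero, so discarding a few small clusters does not repair the count. The atoms also approach the truth more slowly than $N^{-1/4}$, whereas under (1) they approach it faster.

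## 5 Examples

Let $m\ge4$.

**Determinantal and logarithmic repulsion.** By Theorem 3, the dDPP itself is inconsistent in this model for every $\alpha$ and $\gamma$. It remains so under any potential $U(r)=O(\log(1/r))$, which covers pair interactions that vanish like a power of the distance. All our proofs also apply with $\Delta$ replaced by $1$.

**Inverse power potentials.** The interaction of Petralia et al. (2012), applied to SW, is $U(r)=br^{-s}$. For $\alpha>1/2$ it is consistent at every regular truth exactly when $s>2/\alpha$. At $s=2/\alpha$ no value of $b$ suffices. The choice $s=4$ works for all $\alpha>1/2$ and all $d$, and uses only the distances already needed for $\Delta$.

## 6 Conclusion

For uniform wavelet base measures with $\alpha\neq1/2$ and fixed $m\ge4$, condition (1) identifies exactly which pair potentials make the number of clusters consistent at all regular truths.

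The case $\alpha=1/2$ with $r^4U(r)\to\infty$ remains open. Theorem 5 bounds $K_{\rm eff}$ on both sides but $K_N$ only from below. We have not treated growing $m$, base measures with a random scale or smoothness, or the generalized SW likelihood.

# Supplementary Materials

## A Proofs

Let $\Pi_0=\sum_{K\ge1}(K!)^{-1}P_0^{\otimes K}\otimes\mathrm{Dirichlet}_K(a)$, a measure of mass $e-1$. Put
$$
\Lambda_N(G)=\prod_{i\le N}\frac{f_G}{f_0}(X_i),\qquad Z_N(\mathcal B)=\int_{\mathcal B}\Lambda_N\,\Delta e^{-\mathcal E}\,\mathrm d\Pi_0 ,
$$
and let $Z_N$ be the total mass. Then $\Pi_N(\mathcal B)=Z_N(\mathcal B)/Z_N$. Every $f_G$ lies between $2^{-m}$ and $(3/2)^m$, so the $L^2$, Hellinger and root Kullback–Leibler distances between these densities are comparable. Recall that $\sigma=1/(1+2\alpha)$.

### A.1 Auxiliary Results

**Lemma 1.** *The following hold for $\theta,\theta'\in\Theta$.*

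*(i) $\mathrm{SW}^2(\theta,\theta')\le\langle\theta-\theta',\mathsf A(\theta-\theta')\rangle$ for a fixed positive operator $\mathsf A$ of trace at most $2d$.*

*(ii) $|\int q\,(\theta-\theta')|\le C_q\,\mathrm{SW}(\theta,\theta')$ for every polynomial $q$.*

*(iii) $|\theta[l]-\theta'[l]|\le Cl^{3/2}\,\mathrm{SW}(\theta,\theta')^{1/(d+1)}$.*

*Proof.* (i) Let $\rho_v$ and $F_v$ be the density and distribution function of $v^\top x$ for $x$ uniform on the cube. The projections of $\theta,\theta'$ have densities at least $\rho_v/2$. The Benamou–Brenier formula along their linear interpolation gives
$$
\mathrm W_2^2(P_v\sharp\theta,P_v\sharp\theta')\le2\int\big\langle\theta-\theta',\mathbf 1_{\{v^\top x\le t\}}-F_v(t)\big\rangle^2\frac{\mathrm dt}{\rho_v(t)} .
$$
This quadratic form has trace $2\int F_v(1-F_v)/\rho_v$. The density $\rho_v$ is unimodal on an interval of length at most $\sqrt d$, so $\min(F_v,1-F_v)\le\sqrt d\,\rho_v$. The trace is thus at most $2d$. Average over $v$.

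(ii) The functions $\mathbb E_v[h(v)(v^\top x)^n]$ with bounded $h$ form a subspace of the homogeneous polynomials of degree $n$. This subspace is closed, so it contains every $(v^\top x)^n$, and these span. Now use that $t^n$ is Lipschitz on bounded intervals and $\mathrm W_1\le\mathrm W_2$.

(iii) On a bounded set, $\mathrm W_1\le C\,\mathrm{SW}^{1/(d+1)}$ (Bonnotte, 2013, §5.1). Apply the Lipschitz bound on $\varphi_l$. ∎

**Lemma 2.** *For large $N$ and all $K\le N$, we have $P_0^{\otimes K}(\Delta<N^{-CK})\le e^{-N}$.*

*Proof.* The feature map $\Phi$ of $L$ takes values in a unit sphere and satisfies $\|\Phi\theta-\Phi\theta'\|\ge c\,\mathrm{SW}(\theta,\theta')$. We have $\Delta=\prod_hd_h^2$, where $d_h$ is the distance from $\Phi\theta_h$ to the span of its predecessors. Condition on the predecessors. If $d_h<t<1$, then $\Phi\theta_h$ lies in one of at most $(3/t)^N$ fixed balls of radius $2t$. By Lemma 1(iii) for the first $n$ coefficients, each ball has probability at most $(Cn^{2+\alpha}t^{1/(d+1)})^n$. Take $n=N^2$ and $t=N^{-C'}$, with $C'$ so large that the base of this power is at most $1/e$. A union bound over $h$ finishes the proof. ∎

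Let $\mu$ be a finite measure on $\Theta$, let $\nu\in\Theta$, and put $\delta=\theta-\nu$. Since $\|\delta\|\le1$, for $t\ge2$ we have $\|\int\delta^{\otimes t}\mathrm d\mu\|^2=\iint\langle\delta,\delta'\rangle^t\,\mathrm d\mu\,\mathrm d\mu\le\|\int\delta^{\otimes2}\mathrm d\mu\|^2$. Expanding $(\nu+\delta)^{\otimes m}$ gives
$$
\Big\|\int(\theta^{\otimes m}-\nu^{\otimes m})\,\mathrm d\mu\Big\|\le C\Big\|\int\delta\,\mathrm d\mu\Big\|+C\Big\|\int\delta^{\otimes2}\mathrm d\mu\Big\| . \tag{2}
$$

For a converse, let $G_0$ be regular and choose $u(\theta)=\langle\theta,\psi\rangle$ so that the values $u_j=u(\nu_j)$ are distinct. Partition $\Theta$ into *cells* $A_j$ according to which $u_j$ is nearest to $u(\theta)$.

**Lemma 3.** *For every probability measure $G$ on $\Theta$ and every $j$,*
$$
|G(A_j)-\pi_j|+\Big\|\int_{A_j}(\theta-\nu_j)\,\mathrm dG\Big\|+\Big\|\int_{A_j}(\theta-\nu_j)^{\otimes2}\mathrm dG\Big\|\le C\|f_G-f_0\| .
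$$

*Proof.* For a polynomial $q(y)=\sum_n\beta_ny^n$ of degree at most $m-t$, the bounded operator
$$
\mathsf P(q,\nu,t)=\big(I-\nu\langle1,\cdot\rangle\big)^{\otimes t}\otimes\sum_n\beta_n\langle\psi,\cdot\rangle^{\otimes n}\otimes\langle1,\cdot\rangle^{\otimes(m-t-n)}
$$
maps $\theta^{\otimes m}$ to $q(u(\theta))(\theta-\nu)^{\otimes t}$ whenever $\int\theta=1$.

Put $q_j(y)=\prod_{i\ne j}(y-u_i)^2$ and $\mathsf P_j=\mathsf P(q_j,\nu_j,2)$. Then $\mathsf P_jf_0=0$. Also $q_j\circ u\ge c\mathbf 1_{A_j}$, so $\mathsf P_jf_G\succeq c\int_{A_j}(\theta-\nu_j)^{\otimes2}\mathrm dG$. The Hilbert–Schmidt norm is monotone on positive operators, which bounds the third term. It follows that $\int\min_i(u-u_i)^2\mathrm dG\le C\|f_G-f_0\|$.

Let $h_j$ be the Hermite polynomial of degree at most $2k_0-1$ with $h_j(u_i)=\mathbf 1_{i=j}$ and $h_j'(u_i)=0$. Then $|h_j\circ u-\mathbf 1_{A_j}|\le C\min_i(u-u_i)^2$ on $\Theta$. Applying $\mathsf P(h_j,\nu_j,0)$ and $\mathsf P(h_j,\nu_j,1)$ to $f_G-f_0$ bounds the first two terms. ∎

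**Lemma 4.** *The following hold with constants depending only on $m,\alpha,\tau$.*

*(i) If $\|f_G-f_0\|\le\delta_N$ on $\mathcal B_N$ and $N\delta_N^2\to\infty$, then $Z_N\ge e^{-CN\delta_N^2}\int_{\mathcal B_N}\Delta e^{-\mathcal E}\mathrm d\Pi_0$ with probability tending to one.*

*(ii) Let $\Gamma(G)\in\mathbb R^n$ be affine in $G$ with $|\Gamma(G)|\le\|f_G-f_0\|$, and let $y\ge n$. There is an event $\Omega$ of probability at least $1-e^{-y}$ such that $\mathbb E[\mathbf 1_\Omega\Lambda_N(G)]\le e^{-3y}$ whenever $N|\Gamma(G)|^2\ge Cy$.*

*(iii) For $y\ge1$, we have $Z_N(K_{\rm eff}\le cNy^{-1-2\alpha})\le e^{-2y}$ with probability at least $1-5e^{-y}$.*

*(iv) If $y_N\to\infty$ and $Z_N\ge e^{-y_N}$ with probability tending to one, then $\min(K_{\rm eff},K_N)\ge cNy_N^{-1-2\alpha}$ a posteriori.*

*Proof.* Part (i) is Lemma 8.1 of Ghosal et al. (2000) for densities bounded above and below.

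(ii) Take a $1/2$-net of the unit sphere with at most $5^n$ points $z$. The sets $\{f_G:z^\top\Gamma(G)\ge\frac12\sqrt{Cy/N}\}$ cover the alternatives. Each is convex and has squared Hellinger distance at least $cCy/N$ from $f_0$. A convex set at Hellinger distance $h$ can be tested against $f_0$ with both errors at most $e^{-cNh^2}$ (Ghosal and van der Vaart, 2017, App. D). For large $C$ these errors are at most $e^{-3y}$. Let $\Omega$ be the event that no test rejects.

(iii) Put $n=\lceil y\rceil$ and $\Gamma(G)=(\int\theta[l]\,\mathrm d(G-G_0))_{l\le n}$, and apply (ii) with $n$ in place of $y$. Under $\Pi_0$, given $K$ and $w$, the coordinates of $\Gamma$ are independent and log-concave, with variances at least $\lambda_n^2/(3K_{\rm eff})$. A log-concave density is bounded by the reciprocal of its standard deviation. The ball $\{N|\Gamma|^2\le Cn\}$ has volume at most $(C'/N)^{n/2}$, so its conditional probability is at most
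$$
\big(3C'K_{\rm eff}/(N\lambda_n^2)\big)^{n/2}.
$$
This is at most $e^{-3n}$ when $K_{\rm eff}\le cNy^{-1-2\alpha}$. Thus the expectation of $\mathbf 1_\Omega Z_N(K_{\rm eff}\le cNy^{-1-2\alpha})$ is at most $4e^{-3y}$. Apply Markov's inequality.

(iv) The bound on $K_{\rm eff}$ follows from (iii). Given $G$ and the data, the units choose atoms independently, and each chooses atom $h$ with probability in $[3^{-m}w_h,3^mw_h]$. The vector $\hat w$ of cluster proportions therefore satisfies $|\hat w|\le3^mK_{\rm eff}^{-1/2}+O_P(N^{-1/2})$. Finally, $K_N\ge|\hat w|^{-2}$ by Cauchy–Schwarz, and $Ny_N^{-1-2\alpha}=o(N)$. ∎

### A.2 Proof of Theorem 2

Put $J=\lceil N^\sigma\rceil$, $\varepsilon=N^{-\alpha\sigma}$ and $\vartheta=1-1/(2\alpha)\in(0,1)$. Then $2\sigma<1$ and $N\varepsilon^2=\sqrt N\varepsilon^\vartheta=N^\sigma$. We will map each overfitted $G$ near the truth to a measure $H$ with $k_0$ atoms, and control the change in both likelihood and prior volume.

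**Merging within cells.** Let $W_j=G(A_j)$, let $\bar\theta_j$ be the mean of $G$ on $A_j$, and set $\bar G=\sum_jW_j\delta_{\bar\theta_j}$, omitting empty cells. Call the heaviest atom in a cell its *main atom*, and call the others *satellites*. Let $p$ be the total weight of the satellites.

For a pair $e=\{h,h'\}$ of atoms in the same cell $A_j$, put $c_e=w_hw_{h'}/W_j$ and $r_e=\|\theta_h-\theta_{h'}\|$. Within a cell, $\sum_ec_e=(W_j^2-\sum_hw_h^2)/(2W_j)$. Hence, summing over all cells, $p/2\le\sum_ec_e\le p$. Define
$$
\Sigma_j=\int_{A_j}(\theta-\bar\theta_j)^{\otimes2}\mathrm dG=\sum_{e\subset A_j}c_e(\theta_h-\theta_{h'})^{\otimes2},\qquad V^2=\sum_j\|\Sigma_j\|^2,\qquad S=f_G-f_{\bar G}.
$$
The cross terms in $\|\Sigma_j\|^2$ are nonnegative. Together with (2) and Lemma 3, this gives
$$
\sum_ec_e^2r_e^4\le V^2\le p^2,\qquad\|S\|\le CV,\qquad V\le C\|f_G-f_0\| . \tag{3}
$$
Telescoping over the tensor factors gives the exact identity
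$$
S=\sum_ec_eg_e,\qquad g_e=\sum_{t=2}^m\big(\theta_h^{\otimes(t-1)}-\theta_{h'}^{\otimes(t-1)}\big)\otimes(\theta_h-\theta_{h'})\otimes\bar\theta_j^{\otimes(m-t)}, \tag{4}
$$
where $\|g_e\|\le Cr_e^2$.

**The effect of repulsion.** The growth condition on $U$ enters only through the following bound. For every $\eta>0$ there is $C_\eta$ such that, for all $G$ and $N$,
$$
(Np^2)^\sigma+\sqrt N\sum_ec_er_e^{2\vartheta}\le\eta\,(NV^2+\mathcal E)+C_\eta . \tag{5}
$$

To prove it, fix a large $B$. By (1) and Lemma 1(i), there is $r_0>0$ such that each pair with $r_e\le r_0$ contributes at least $Br_e^{-2/\alpha}$ to $\mathcal E$. With $y_e=Nc_e^2r_e^4$ and $z_e=r_e^{-2/\alpha}$, we have
$$
(Nc_e^2)^\sigma=y_e^\sigma z_e^{1-\sigma},\qquad\sqrt Nc_er_e^{2\vartheta}=(y_ez_e)^{1/2}.
$$
For $B$ large, both are at most an arbitrarily small multiple of $y_e+Bz_e$. By (3) and the subadditivity of $x^{2\sigma}$, this handles all pairs with $r_e\le r_0$.

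For the other pairs choose $n$ with $\sum_{l>n}4\lambda_l^2\le r_0^2/2$. Taking traces of the $\Sigma_j$ over the first $n$ coordinates gives
$$
\frac{r_0^2}{2}\sum_{r_e>r_0}c_e\le\sqrt{nk_0}\,V .
$$
These pairs contribute at most $C(NV^2)^\sigma+C\sqrt NV$. Young's inequality completes the proof of (5).

**A likelihood comparison.** Call $g$ *$A$-simple* if it is a sum of at most $A$ products $g_1\otimes\dots\otimes g_m$ with $\|g_t\|_*\le A$. Consider the functions $g/f_H$, with $g$ $A$-simple and $H$ having at most $k_0$ atoms, together with their pairwise products. This class is uniformly bounded, contains $0$, and has sup-norm entropy $O(\delta^{-1/\alpha})$ with $1/\alpha<2$. For such a class, Lemma 5.13 of van de Geer (2000) gives $M_N=O_P(1)$ such that every member $\phi$ satisfies
$$
\Big|\sum_{i\le N}\big(\phi(X_i)-\mathbb E\phi(X_i)\big)\Big|\le M_N\big(\sqrt N\|\phi\|^\vartheta+N^\sigma\big).
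$$
Fix $M$ and work on $\{M_N\le M\}$. Constants may now depend on $M$. The value of $A$ needed below depends only on the model and $G_0$.

Suppose $f_G-f_H=\sum_ec_eg_e$ with $A$-simple $g_e$, $c_e\ge0$ and $\sum_ec_e\le2$. Apply $\log(1+y)\le y-cy^2$ to the bounded function $y=(f_G-f_H)/f_H$, and expand $y$ and $y^2$ in the $g_e$. This yields
$$
\log\frac{\Lambda_N(G)}{\Lambda_N(H)}\le N\!\int\frac{(f_G-f_H)(f_0-f_H)}{f_H}-cN\|f_G-f_H\|^2+C\sum_ec_e\big(\sqrt N\|g_e\|^\vartheta+N^\sigma\big). \tag{6}
$$

**Localization.** Let $\rho=\|f_G-f_0\|$. Apply (6) with $H=G_0$ and $f_G-f_0=S+(f_{\bar G}-f_0)$. By (3), the last term has norm at most $C\rho$. Using (4), (5) and $\sqrt N\rho^\vartheta\le\eta N\rho^2+C_\eta N^\sigma$, we obtain
$$
\log\Lambda_N(G)-\mathcal E\le-c(N\rho^2+\mathcal E)+CN^\sigma .
$$

For a lower bound on $Z_N$, take $k_0$ atoms whose weights and first $J$ coefficients are within $N^{-1/2}$ of the true ones. On this set $\rho\le C\varepsilon$ and $\Delta e^{-\mathcal E}\ge c$. Its $\Pi_0$-mass is at least $e^{-CJ}$, because $\prod_{l\le J}(l/J)\ge e^{-J}$. Lemma 4(i) gives $Z_N\ge e^{-CJ}$ with probability tending to one.

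On that event, for a large constant $C_1$, the set
$$
\mathcal B_N=\{N\rho^2+\mathcal E\le C_1N^\sigma\}
$$
has posterior probability at least $1-e^{-N^\sigma}$. On $\mathcal B_N$, Lemma 3 gives $|W_j-\pi_j|+\|\bar\theta_j-\nu_j\|\le C\varepsilon$. In particular no cell is empty. Dividing (5) by $N^\sigma$ shows that $p\to0$ uniformly on $\mathcal B_N$.

**Projection on the tangent space.** Identify a measure with $k_0$ labeled atoms with its vector of weights and densities. Tangent vectors are $\zeta=(v_j,z_j)_{j\le k_0}$ with $\sum_jv_j=0$ and $\int z_j=0$. Extend $\|\cdot\|$ and $\|\cdot\|_*$ to them componentwise. The derivative of $H\mapsto f_H$ at $G_0$ is
$$
T\zeta=\sum_j\Big(v_j\nu_j^{\otimes m}+\pi_j\sum_{t=1}^m\nu_j^{\otimes(t-1)}\otimes z_j\otimes\nu_j^{\otimes(m-t)}\Big).
$$
The operators $\mathsf P(h_j,\nu_j,0)$, $\mathsf P(h_j,\nu_j,1)$ and $\mathsf P_j$ from Lemma 3 send $T\zeta$ to $v_j$, $\pi_jz_j$ and $0$, respectively. Thus $T$ is bounded below. The minimizer $\zeta=T^+g$ of $\int(g-T\zeta)^2/f_0$ therefore defines a bounded linear map $T^+$.

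We claim that $\|T^+g\|_*\le C_A$ for $A$-simple $g$. We may symmetrize $g$, since this leaves $T^+g$ unchanged. Write $x'$ for the last $m-1$ arguments. The normal equations say that, for each $j$,
$$
\int\frac{(g-T\zeta)(x,x')\,\nu_j^{\otimes(m-1)}(x')}{f_0(x,x')}\,\mathrm dx'
$$
is constant in $x$. The constant is bounded, as one sees by integrating over $x$. We can write
$$
T\zeta(x,x')=\sum_i\pi_iz_i(x)\nu_i^{\otimes(m-1)}(x')+\sum_i\nu_i(x)b_i(x'),\qquad\|b_i\|\le C_A .
$$
Since $\sup_{x'}\|1/f_0(\cdot,x')\|_*<\infty$, the equations take the form
$$
\sum_i\mathsf I_{ji}(x)\,\pi_iz_i(x)=y_j(x),\qquad\mathsf I_{ji}(x)=\int\frac{\nu_i^{\otimes(m-1)}\nu_j^{\otimes(m-1)}}{f_0(x,\cdot)},
$$
with $\|y_j\|_*\le C_A$ and $\|\mathsf I_{ji}\|_*\le C$. The functions $\nu_i^{\otimes(m-1)}$ are linearly independent, by Lagrange interpolation in $u$. So $\mathsf I(x)$ is uniformly positive definite, and Cramer's rule proves the claim.

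For $G\in\mathcal B_N$ put $\zeta=T^+S$ and $R=S-T\zeta$. By (3), (4) and the claim,
$$
\|\zeta\|\le CV,\qquad\|\zeta\|_*\le Cp,\qquad\|R\|_\infty\le Cp . \tag{7}
$$
We also have $\|R\|\ge cV$. To see this, define $\bar{\mathsf P}_j$ like $\mathsf P_j$, with each $\nu_i$ replaced by $\bar\theta_i$. Then $\|\bar{\mathsf P}_j-\mathsf P_j\|_{\rm op}\le C\varepsilon$ and $\bar{\mathsf P}_jS=\bar{\mathsf P}_jf_G\succeq c\Sigma_j$. As $\mathsf P_jS=\mathsf P_jR$, it follows that $V\le C\|R\|+C\varepsilon V$.

**Removing the satellites.** Let $G\in\mathcal B_N$ have $p>0$ and main atoms $\theta_1,\dots,\theta_{k_0}$. Define $H=\sum_j(W_j+v_j)\delta_{\tilde\theta_j}$ by
$$
\tilde\theta_j[l]=\begin{cases}(1-B_0p)\,\bar\theta_j[l]+B_0p\,\nu_j[l]+z_j[l],&l\le J,\\ \theta_j[l],&l>J.\end{cases}
$$
By (7) and the regularity of $G_0$, a large fixed $B_0$ ensures that $\tilde\theta_j\in\Theta$ for large $N$. Since $\|\theta_j-\bar\theta_j\|_*\le Cp$ and $J^{-\alpha}\le\varepsilon$, the parameter vectors satisfy
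$$
\|H-\bar G\|_*\le Cp,\qquad\|H-\bar G-\zeta\|\le Cp\varepsilon,\qquad\|H-G_0\|\le C\varepsilon .
$$
The first of these constants does not depend on $M$. Taylor expansion in $L^2$ gives
$$
f_G-f_H=R+O(p\varepsilon),\qquad f_H-f_0=T(H-G_0)+O(\varepsilon^2).
$$
The residual $R$ is orthogonal to the range of $T$ in $L^2(1/f_0)$. Using $1/f_H=1/f_0+(f_0-f_H)/(f_0f_H)$ and (7), we get
$$
\Big|\int\frac{(f_G-f_H)(f_0-f_H)}{f_H}\Big|\le Cp\varepsilon^2,\qquad\|f_G-f_H\|^2\ge cV^2-Cp^2\varepsilon^2 .
$$

Now write $f_G-f_H=S+pg_*$. The function $g_*=(f_{\bar G}-f_H)/p$ is $A$-simple by telescoping, and $\|g_*\|\le C(V/p+\varepsilon)$. Young's inequality and $pN^\sigma\le(Np^2)^\sigma$ give
$$
p\sqrt N\|g_*\|^\vartheta\le\eta NV^2+C_\eta(Np^2)^\sigma .
$$
Hence (6) yields
$$
\log\frac{\Lambda_N(G)}{\Lambda_N(H)}\le-cNV^2+C(Np^2)^\sigma+C\sqrt N\sum_ec_er_e^{2\vartheta}.
$$
By (5), for every fixed $B_1$ there is $C$ such that
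$$
\Lambda_N(G)\,e^{-\mathcal E(G)}\le C\,\Lambda_N(H)\,e^{-B_1(Np^2)^\sigma}. \tag{8}
$$

**Integration.** Let $K=k_0+n$ with $n\ge1$. There are $K!/n!$ choices of labels for the main atoms. Fix the satellites, their weights, and the coefficients $l>J$ of the main atoms. The remaining variables are $W_1,\dots,W_{k_0-1}$ and $k_0J$ coefficients.

The map from these variables to the corresponding variables of $H$ is the identity plus a map with Euclidean Lipschitz constant at most $Cp$. Indeed, $\bar\theta_j-\theta_j=\sum_hw_h(\theta_h-\theta_j)/W_j$, summed over the satellites in $A_j$, has Lipschitz constant $Cp$. So does $S$, by (4), and $T^+$ is bounded. The map is therefore injective, and its inverse increases volumes by at most
$$
(1-Cp)^{-k_0(J+1)}\le e^{C(Np^2)^\sigma}.
$$
Choose $B_1$ in (8) to exceed this last constant by one.

The coefficients have uniform priors, and the main weights are bounded away from zero. At $H$, both the Dirichlet density and $\Delta e^{-\mathcal E}$ are bounded below. Integrate first over the main atoms and their weights, and then over the satellites, to get
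$$
\frac{Z_N(\mathcal B_N\cap\{K=k_0+n\})}{Z_N(K=k_0)}\le\frac{C\,\Gamma((k_0+n)a)}{n!\,\Gamma(na)}\int_0^1p^{na-1}e^{-(Np^2)^\sigma}\mathrm dp\le\frac{Cn^{k_0a}}{n!}N^{-a/2}.
$$
The constants do not depend on $n$. Summing gives $\Pi_N(K\ne k_0)\le CN^{-a/2}$. Since $M$ is arbitrary, this proves the $O_P$ bound for $K$.

On $\mathcal B_N\cap\{K=k_0\}$ we have $G=\bar G$, which gives the stated contraction rate. On the same set, each unit chooses each atom with conditional probability at least $c$. So $K_N=k_0$ except with probability $k_0e^{-cN}$. ∎

### A.3 Proof of Theorem 3

**Clouds of atoms.** The following construction is also used in Section A.5. For $k\ge3$ put
$$
J=\lceil(N/k)^\sigma\rceil,\qquad\varepsilon^2=J/N,\qquad\text{so that } J^{-2\alpha}/k\le\varepsilon^2 .
$$
If $x$ is uniform on $[-\omega,\omega]^k$, its mean $\bar x$ is symmetric and log-concave. Unimodality, Chebyshev's inequality and the density bound used in Lemma 4 give
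$$
\sup_y\mathbb P(|\bar x-y|\le\delta)=\mathbb P(|\bar x|\le\delta)\asymp\min(1,\delta\sqrt k/\omega), \tag{9}
$$
with absolute constants, for every $k\ge1$.

Given $\nu\in\Theta$ and widths $\omega_l\le\lambda_l-|\nu[l]|$, say that $\theta_1,\dots,\theta_k$ form a *cloud* around $\nu$ if, for each $l\le J$, the column $x_l=(\theta_h[l]-\nu[l])_{h\le k}$ lies in $[-\omega_l,\omega_l]^k$ and $|\bar x_l|\le N^{-1/2}$. By (9), column $l$ meets this requirement with probability at least $c(\omega_l/\lambda_l)^k(l/J)^{1/2+\alpha}$. Hence
$$
P_0^{\otimes k}(\text{cloud})\ge e^{-CJ}\prod_{l\le J}(\omega_l/\lambda_l)^k . \tag{10}
$$
Let $\nu^J$ be the truncation of $\nu$ to indices $l\le J$, and put $\xi_h=\theta_h-\nu^J$. Conditionally on forming a cloud, the columns $(\xi_h[l])_h$ are independent, exchangeable in $h$, and symmetric about zero. Their mean satisfies
$$
\mathbb E\|\bar\xi\|^2\le J/N+CJ^{-2\alpha}/k\le C\varepsilon^2 . \tag{11}
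$$
The constants in (10) and (11) depend only on $\alpha$ and $\tau$.

**The counterexample.** Choose $l_0$ with $\int x_1\varphi_{l_0}(x)\,\mathrm dx\ne0$, and write $\varphi=\varphi_{l_0}$. By Lemma 1(ii) there is $c_0>0$ such that, as $r\to0$, two atoms have SW distance at least $c_0r$ if their $l_0$-th coefficients differ by at least $r/2$ and their remaining parts differ by $o(r)$ in $L^2$. By hypothesis, there are $b>0$ and a sequence $r\to0$ with $U(c_0r)\le br^{-2/\alpha}$.

Fix a large $k$. Along this sequence put
$$
N=\big\lceil k\,(2k^2br^{-2/\alpha})^{1+2\alpha}\big\rceil .
$$
Then $J\ge2k^2U(c_0r)$ and $r^2\asymp\varepsilon\asymp J^{-\alpha}$, with constants depending on $k$ and $b$. Choose a fixed $\varrho\in(0,\lambda_{l_0}/2)$ so small that $k^2\varrho^2r^2\le\varepsilon$ along the sequence. Let $G_0$ give weight $1/2$ to each of $\nu_\pm=1\pm\varrho\varphi$.

Take a cloud of $k$ atoms around each of $\nu_\pm$, with widths $\omega_l=\lambda_{\max(l,D)}$ and $D=\lceil J^{3/4}\rceil$, but treat coordinate $l_0$ differently. Require it to be within $1/N$ of $\pm t_h$, where
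$$
t_h=(\varrho^2+y_h)^{1/2},\qquad y_h=\varrho r(2h-k-1),\qquad h=1,\dots,k .
$$
The atoms then have the form $1\pm t_h\varphi+\xi_h^\pm$, with $\|\xi_h^\pm\|\le CD^{-\alpha}=o(r)$. Consecutive $t_h$ differ by $(1+o(1))r$, so $\mathcal E\le2k^2U(c_0r)\le J$. Restrict the weights to be within $1/N$ of $1/(2k)$. By (11), with conditional probability at least $1/2$ we also have $\|\bar\xi^\pm\|\le C\varepsilon$.

The uniform laws on $\{\pm t_h\}$ and on $\{\pm\varrho\}$ have the same odd moments. Since $\sum_hy_h=0$, their even moments up to order $m$ differ by at most $Ck^2\varrho^2r^2\le C\varepsilon$. Expanding to first order in the $\xi_h^\pm$ gives
$$
\|f_G-f_0\|\le C\varepsilon+C\max_\pm\|\bar\xi^\pm\|+C\big(krD^{-\alpha}+D^{-2\alpha}+k/N\big)\le C\varepsilon
$$
for large $N$.

By (10) and Lemma 2, the integral of $\Delta e^{-\mathcal E}$ over this set is at least
$$
\exp\{-CJ-CkD-O(\log N)\}\ge e^{-C'J}.
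$$
Lemma 4(i) gives $Z_N\ge e^{-C''J}$ with probability tending to one. The constant $C''$ does not depend on $k$, $b$ or $\varrho$. By Lemma 4(iv), $K_N\ge ck$ a posteriori, with $c$ independent of $k$. It suffices to have chosen $k>n/c$. ∎

### A.4 Proof of Theorem 4

Here $f_0=1$ and $\sigma>1/2$. Write $Z_N^1=Z_N(K=1)$, and let $\Pi_N^1$ be the posterior of the single atom $\theta$ given $K=1$. Let $\tilde{\mathbb P}$ be the joint law of the data and of $\theta\sim\Pi_N^1$.

**The score for adding an atom.** Fix a small $t>0$. Obtain a law $Q$ by conditioning $\eta\sim P_0$ on $\eta[1]\in[t,2t]$, and on finitely many other coefficients lying in small symmetric intervals, so that $\|\eta-1\|_\infty\le Ct$. Its mean is $1+\bar t\varphi_1$, where $\bar t=3t/2$. Define
$$
D_\theta=\sum_{i=1}^m\theta^{\otimes(i-1)}\otimes\varphi_1\otimes\theta^{\otimes(m-i)},\qquad F=\int\eta^{\otimes m}\mathrm dQ=1+\bar tD_1+R .
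$$
All one-argument marginals of $R$ vanish, and $\|R\|_\infty\le Ct$. Consequently
$$
\Big|\int R\,\theta^{\otimes m}\Big|\le Ct\|\theta-1\|^2 . \tag{12}
$$
Put
$$
g_\theta=\frac{F-\bar tD_\theta}{\theta^{\otimes m}}-1,\qquad Y=\sum_{i\le N}g_\theta(X_i).
$$
We will show that $Y\ge cN^\sigma$ with nonvanishing $\tilde{\mathbb P}$-probability along a subsequence.

**Second moments.** A set of $P_0$-mass at least $e^{-CN^\sigma}$ satisfies $N\|\theta-1\|^2\le CN^\sigma$, by the coefficient restriction used in Section A.2. Jensen's inequality on this set, with $\int1/\theta\le1+2\|\theta-1\|^2$, gives $\mathbb E[1/Z_N^1]\le e^{CN^\sigma}$. Thus $\mathbb P(Z_N^1<e^{-2y})\le e^{-y}$ for $y\ge CN^\sigma$.

For such $y$, apply Lemma 4(ii) to the first $\lceil N^\sigma\rceil$ coefficients. The remaining coefficients contribute at most $CN^\sigma$ to $N\|\theta-1\|^2$. It follows that
$$
\tilde{\mathbb P}\big(N\|\theta-1\|^2>Cy\big)\le3e^{-y}.
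$$

Under the density $\theta^{\otimes m}$, the function $g_\theta$ has mean zero. By (12), the bounded function $g_\theta-R$ has mean and variance $O(\|\theta-1\|^2)$ under this density. If $N\|\theta-1\|^2\le Cy$, Bernstein's inequality shows that $|Y-\sum_iR(X_i)|>C'y$ has probability at most $2e^{-3y}$ when the data are drawn from $\theta^{\otimes m}$. Changing measure on $\{Z_N^1\ge e^{-2y}\}$ bounds the $\tilde{\mathbb P}$-probability of this event by $6e^{-y}$.

Finally, $\mathbb E(\sum_iR(X_i))^2\le CN\le CN^{2\sigma}$. Integrating the tails gives
$$
\tilde{\mathbb E}\|\theta-1\|^2\le CN^{\sigma-1},\qquad\tilde{\mathbb E}Y^2\le CN^{2\sigma}, \tag{13}
$$
with $C$ independent of $t$.

**First moment.** Let $\hat f$, $\hat D$ and $\hat v$ be the means of $\theta^{\otimes m}$, $D_\theta$ and $\|\theta-1\|^2$ under $\Pi_{N-1}^1$. Exchangeability and Bayes' formula for the last observation give
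$$
\frac{\tilde{\mathbb E}Y}{N}=\mathbb E\int\Big(\frac{F-\bar t\hat D}{\hat f}-1\Big)=\mathbb E\Big[\int\Big(\frac1{\hat f}-1\Big)+\int\frac R{\hat f}+\bar t\int\frac{D_1-\hat D}{\hat f}\Big].
$$
The second term is $O(t\hat v)$, by (12) and $1/\hat f=2-\hat f+(\hat f-1)^2/\hat f$. The third is also $O(t\hat v)$, because $\int(D_1-\hat D)=0$ and both $\|D_1-\hat D\|$ and $\|\hat f-1\|$ are $O(\hat v^{1/2})$.

The first term is at least $-\int\log\hat f$. The expectation of this quantity is $a_N-a_{N-1}$, where $a_N=-\mathbb E\log Z_N^1$. Lemma 4(iii) gives $Z_N^1\le e^{-cN^\sigma}$ with probability tending to one, and $\mathbb E\log^+Z_N^1\le\mathbb EZ_N^1=1$. Thus $a_N\ge cN^\sigma$ for large $N$. Hence $a_N-a_{N-1}\ge c'N^{\sigma-1}$ for infinitely many $N$, with $c'$ independent of $t$.

For these $N$, (13) gives $\tilde{\mathbb E}Y\ge(c'-Ct)N^\sigma$. Fix $t$ with $Ct\le c'/2$. By Cauchy–Schwarz and (13), the event
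$$
\mathcal A=\{Y\ge c'N^\sigma/4,\ |\theta[1]|\le t/2\}
$$
has $\tilde{\mathbb P}$-probability bounded away from zero along this subsequence. So $\Pi_N^1(\mathcal A)\ge c$ with probability at least $c$.

**Adding the atom.** For $\theta$ in $\mathcal A$, $\eta\sim Q$ and $p\in[N^{-1/2},2N^{-1/2}]$, put
$$
G=(1-p)\,\delta_{\theta-p\bar t\varphi_1}+p\,\delta_\eta .
$$
The first coefficients of the two atoms differ by at least $t/2$, so $\Delta e^{-\mathcal E}\ge c$ by Lemma 1(iii). Taylor expansion gives, pointwise,
$$
\int\log(f_G/\theta^{\otimes m})\,\mathrm dQ(\eta)\ge pg_\theta-Cp^2 .
$$
The translation of $\theta[1]$ preserves $P_0$ on $\mathcal A$. Jensen's inequality in $\eta$ therefore gives
$$
Z_N(K=2)\ge c\,N^{-a/2}\exp(cN^{\sigma-1/2})\,\Pi_N^1(\mathcal A)\,Z_N^1 .
$$
On the other hand, $\Delta e^{-\mathcal E}\le1$ implies that the unnormalized posterior mass of $\{K_N=1\}$ is at most $\sum_K(K/K!)Z_N^1=eZ_N^1$. Since $\sigma>1/2$, the theorem follows. ∎

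### A.5 Proof of Theorem 5

Put $k=\lceil N^\kappa\rceil+2$, define $J$ and $\varepsilon$ as in Section A.3, and let $r=\varepsilon^{1/2}$. Direct calculation gives
$$
r\asymp r_N,\qquad J\asymp k^2r^{-s}\asymp N^{(8+s)/(16\alpha+12+s)} .
$$
In particular $k\le C\sqrt J$ and $k\log N=o(J)$.

**Lower bound on the marginal likelihood.** Fix an integer $n>s$. The functions $1,x_1,\dots,x_1^n$ are linearly independent. So there is a set $I$ of $n$ indices for which the matrix $(\int x_1^i\varphi_l)_{1\le i\le n,\,l\in I}$ is invertible.

Put $\rho_l=\max_j|\nu_j[l]|/\lambda_l$. Then $\sup_l\rho_l<1$ and $\rho_l\le Cl^{-1/2}$. With $D=\lceil\sqrt J\rceil$, take a cloud of $k$ atoms around each $\nu_j$, with widths
$$
\omega_l=r\quad(l\in I),\qquad\omega_l=(1-\rho_l)\lambda_{\max(l,D)}\quad(l\le J,\ l\notin I).
$$
Set $\omega_l=\lambda_l$ for $l>J$. By (10), these clouds have probability at least $\exp\{-C(J+kD+k\sqrt J+k\log N)\}\ge e^{-CJ}$. Condition on them.

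Within a cloud, column $l$ has an exchangeable covariance matrix. Its eigenvalues are $k\,\mathbb E\bar\xi[l]^2\le\omega_l^2$ and $\frac12\mathbb E(\xi_1[l]-\xi_2[l])^2\le2\omega_l^2$. Since the columns are independent and centered,
$$
\mathbb E\Big\|\frac1k\sum_h\xi_h^{\otimes2}\Big\|^2\le\sum_l\omega_l^4+\frac4k\Big(\sum_l\omega_l^2\Big)^2\le C\Big(r^4+D^{-1-4\alpha}+\frac{D^{-4\alpha}}k\Big)\le C\varepsilon^2 .
$$
Also $\|\nu_j-\nu_j^J\|^2\le CJ^{-1-2\alpha}\le C\varepsilon^2$. Give each atom of cloud $j$ a weight within $N^{-2}$ of $\pi_j/k$. Then (2) and (11) give $\mathbb E\|f_G-f_0\|^2\le C\varepsilon^2$.

For $l\in I$, apply (9) to the sums of $k-2$ and of $k$ entries of the column. It shows that any two entries have conditional joint density at most $Cr^{-2}$. Take any two atoms, in the same cloud or in different clouds, and condition on their coefficients outside $I$. The vector $(\int x_1^i(\theta_h-\theta_{h'}))_{1\le i\le n}$ then has density at most $Cr^{-n}$. Lemma 1(ii) and $n>s$ give $\mathbb E\,\mathrm{SW}(\theta_h,\theta_{h'})^{-s}\le Cr^{-s}$. Therefore $\mathbb E\,\mathcal E\le Ck^2r^{-s}\le CJ$.

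By Markov's inequality, $\|f_G-f_0\|\le C\varepsilon$ and $\mathcal E\le CJ$ hold with conditional probability at least $1/2$. The restriction on the weights, the factor $1/(kk_0)!$ and, by Lemma 2, the determinant together cost at most a factor $e^{-Ck\log N}$. Lemma 4(i) now gives $Z_N\ge e^{-y}$ with probability tending to one, where $y=CJ$. By Lemma 4(iv), a posteriori,
$$
\min(K_{\rm eff},K_N)\ge ck . \tag{14}
$$

**Upper bounds.** The functional $\mathsf S$ is affine, and Lemmas 1(i) and 3 give $\mathsf S(G)\le C\|f_G-f_0\|$. By Lemma 4(ii) and the lower bound on $Z_N$, we have $\mathsf S(G)\le C\varepsilon=Cr^2$ a posteriori. Since $\mathbb EZ_N(\mathcal E>3y)\le2e^{-3y}$, we also have $\mathcal E\le CJ$ a posteriori.

If an SW ball of radius $t$ contains $q$ atoms, then $b\binom q2(2t)^{-s}\le\mathcal E$. Hence the number $q(t)$ of atoms within distance $t$ of $\{\nu_1,\dots,\nu_{k_0}\}$ satisfies
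$$
q(t)\le k_0+Ck\,(t/r)^{s/2}.
$$
For $t=C'r$ with $C'$ large, these atoms carry at least half the weight, by Markov's inequality. Cauchy–Schwarz gives $K_{\rm eff}\le4q(t)\le Ck$.

**Lower bound on the scatter.** Take $t=c'r$. The atoms within distance $t$ of the true components have total weight at most $(q(t)/K_{\rm eff})^{1/2}$. By (14) and $k\to\infty$, this is at most $1/2$ when $c'$ is small. Thus $\mathsf S(G)\ge t^2/2\ge cr^2$ a posteriori. ∎
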